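# Global Convergence to Optimal Transport Plans via Min-Max Flows with Random Line Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

The min-max gradient flow of Conger, Hoffmann, Baptista and Mazumdar has steady states that are not optimal transport plans. We freeze its source coordinate, add weak noise, and insert stages in which all particles move parallel to one random direction. The cost is quadratic, the source is any compactly supported measure, and the target has a Lipschitz log-density on a smooth bounded convex domain. In every dimension and for every positive timescale ratio, the resulting mean-field flow converges almost surely to the unregularized optimal plan, even if the noise is divided by three after each round. The initial coupling needs only a bounded density and a second marginal bounded below. If the Brenier map is bi-Lipschitz, suitable parameters give root-mean-square Wasserstein error $O(\eta)$ in expected flow time $O(\log^3(1/\eta))$. In dimension one, the line stages do not change the equation.

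## 1 Introduction

Particle methods for the Kantorovich problem
$$c^*=\min_{\rho\in\Gamma(\mu,\nu)}\iint c(x,y)\,d\rho(x,y)$$
seek the optimal plan by moving samples of a coupling. Liu, Sun and Zha [1] proposed the Wasserstein gradient flow of the cost plus KL penalties on the marginals. Conger, Hoffmann, Baptista and Mazumdar [2] let the penalty weight $\Lambda$ evolve by gradient ascent. The central question is whether such dynamics find the optimal plan from an arbitrary starting point, and how quickly.

The analysis in [2] asserts displacement convexity, and hence exponential convergence for fixed $\Lambda$. This cannot hold as stated. Take $c=\frac12(x-y)^2$ and $\mu=\nu=\mathcal N(0,1)$. The law of $(X,-X)$ with $X\sim\mathcal N(0,\Lambda/(\Lambda+2))$ has zero velocity and positive energy, while the minimum energy is zero. A convergence proof must therefore explain how the flow leaves non-optimal steady states.

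The same obstruction affects the Angenent–Haker–Tannenbaum flow [3], which is known to converge from smooth data near the optimum [4]. Noise removes it, but shifts the limit to an entropic plan. Cancès, Matthes, Medina and Schmitzer [5] prove convergence to that plan, without a rate, for a flow with one frozen coordinate and exact marginals. Conforti, Lacker and Pal [6] obtain exponential convergence of projected Langevin dynamics for sufficiently large noise $\varepsilon$. For Gaussian marginals they treat every $\varepsilon$, with a rate of order $\varepsilon$ as $\varepsilon\to0$. General initial laws are studied in [7]. Parabolic Monge–Ampère flows converge exponentially [8], but they evolve a convex potential and cannot start from a general coupling.

Our argument is related to entropy selection in one-dimensional porous media flow [9], to the sufficiency of a single entropy for Burgers' equation [10], and to the distinction between segregated and vanishing-viscosity solutions in [11]. Its finite-dimensional analogue is the escape of perturbed gradient descent from saddle points in logarithmic time [12]. The Hessian regularity used there is not available for our equation.

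**Contributions:** We keep the source coordinate fixed, as is done for half of the particles in [2], and alternate the noisy flow with its restriction to a random direction. For quadratic cost, a compactly supported source, and a target with Lipschitz log-density on a smooth bounded convex domain, we prove two results.

- The flow converges almost surely to the exact optimal plan, without timescale separation or log-concavity. The noise may decay like $\exp(-t^{1/2-o(1)})$ (Theorem 3.6).
- If the Brenier map is bi-Lipschitz, the error decays exponentially on the timescale $\log^2(1/\varepsilon)$, down to a floor that is polynomially small in $\varepsilon$ and $1/\Lambda(0)$. Accuracy $\eta$ then takes flow time $O(\log^3(1/\eta))$ (Theorem 3.7).

To our knowledge, this is the first global bound polylogarithmic in the accuracy for a descent flow on couplings of continuous, non-Gaussian measures. The proof bounds the optimality gap by the dissipation and a weighted count of crossing pairs. It then shows that crossings force dissipation within time $O(\log(1/\varepsilon))$. For $d\ge2$, this second step needs the line stages, and we do not prove convergence without them.

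## 2 Problem Setup

### 2.1 Notation

We write $\mathscr W$ for the Wasserstein-2 distance and $\mathsf M$ for the Hardy–Littlewood maximal operator, applied to functions extended by zero. Constants $C,\kappa>0$ may change from line to line. They depend on the marginals and on the parameter $\beta$ below. They never depend on the initial coupling, the noise, the stage lengths, or $\Lambda(0)\ge1$. Further dependence is shown by subscripts.

### 2.2 Optimal Transport Problem

Let $c(x,y)=\frac12|x-y|^2$. Let $\mu$ be compactly supported in $\mathbb R^d$, and let $\nu$ be a positive density on a bounded convex domain $\Omega$. By Brenier's theorem [13], the unique optimal plan is $\rho^*=(\nabla u^*,\mathrm{id})_\#\nu$, where $u^*$ is convex and Lipschitz.

We consider measures with first marginal $\mu$, written as
$$\rho=f(x,y)\,r(y)\,\mu(dx)\,dy,\qquad \int f(x,y)\,\mu(dx)=1 .$$
Thus $r$ is the second marginal. Define the energy and its potential by
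$$E(\rho,\Lambda)=\iint c\,d\rho+\Lambda\,\mathrm{KL}(r\,|\,\nu),\qquad u=\tfrac12|y|^2+\Lambda\log\frac r\nu. \tag{2.1}$$
Among all measures with first marginal $\mu$, the energy has a unique minimizer $b[\Lambda]$. Existence follows from compactness and lower semicontinuity. Strict convexity of KL determines the second marginal, and Brenier's theorem then determines the plan.

### 2.3 Dynamics

For an orthogonal projection $P$ and a noise level $\varepsilon>0$, consider
$$\partial_t(fr)+\operatorname{div}_y j=0,\qquad j=P\big[fr\,(x-\nabla u)-\varepsilon\nabla_y(fr)\big], \tag{2.2}$$
with no flux through $\partial\Omega$.

Fix $\beta\ge0$, noise levels $\varepsilon_n\in(0,1/3]$ and durations $T_n\ge1$. Put $\ell_n=\log(1/\varepsilon_n)$. Let $\tau_n$ be exponential with mean one and $\theta_n$ uniform on $S^{d-1}$, all independent. We write $\mathbb E$ for expectation over these variables. Starting from $S_0=0$, round $n\ge1$ has two stages, both with noise $\varepsilon_n$.

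1. **Full stage.** Until $t_n=S_{n-1}+1+\tau_n$, run (2.2) with $P=I$ and $\dot\Lambda=\beta\,\mathrm{KL}(r\,|\,\nu)$.
2. **Line stage.** Until $S_n=t_n+T_n$, run (2.2) with $P=\theta_n\otimes\theta_n$, holding $\Lambda$ fixed.

After a rescaling of time, $\beta$ is the timescale ratio of [2]. The choice $\beta=0$ gives a fixed penalty. When $d=1$, both stages have $P=I$, and the proofs also apply if the ascent in $\Lambda$ is never paused.

In a full stage, a *solution* is a weak solution for which $f,r,1/r$ are bounded and $\nabla r,\nabla_yf$ are square integrable on bounded time intervals. In a line stage, we require the same on almost every chord of $\Omega$ parallel to $\theta_n$, with derivatives taken along the chord.

We do not need uniqueness. At the start of each stage, a global solution is selected measurably, without knowledge of the future, and followed until the stage ends. In particular, the selection for a full stage does not depend on $\tau_n$.

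## 3 Results

The first assumption is in force throughout. The second is used only for the rate.

**Assumption 1 (Admissibility).** The measure $\mu$ has compact support. The domain $\Omega$ is bounded, convex and smooth, and $\log\nu$ is Lipschitz on $\Omega$. Initially, $f,r,1/r$ are bounded and $\Lambda(0)\ge1$.

**Assumption 2 (Regular optimal map).** For some $\alpha>0$, we have $\alpha I\preceq\nabla^2u^*\preceq\alpha^{-1}I$ on $\Omega$.

Assumption 2 holds if $\mu$ has a Hölder density, bounded above and below, on a smooth bounded convex domain. In that case $u^*\in C^2(\overline\Omega)$ by [14], and $\det\nabla^2u^*$ is bounded below.

### 3.1 A Priori Estimates

Define
$$m=\int xf\,d\mu,\qquad J=\int j\,d\mu,\qquad k=j-fJ=rP\big[f(x-m)-\varepsilon\nabla f\big].$$
Then $\partial_tr+\operatorname{div}J=0$ and $\int k\,d\mu=0$. For $\psi\in C^2$ and bounded $\zeta\in H^1_{t,y}$, the chain rule gives
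$$\frac d{dt}\int r\psi(f)\zeta=\int\psi(f)\,(r\partial_t\zeta+J\cdot\nabla\zeta)+\int\psi'(f)\,k\cdot\nabla\zeta+\int\zeta\,\psi''(f)\,k\cdot\nabla f. \tag{3.1}$$
Here $x$ is fixed. The integrals are over $\Omega$ in a full stage and over a chord in a line stage.

**Lemma 3.1 (Density bounds).** *For $t\ge1$,*
$$C^{-1}\le r\le C,\qquad \mathrm{KL}(r\,|\,\nu)\le C_1\Lambda^{-2}.$$
*During the $n$th line stage, $f\le e^{K_n}$, where $K_n:=C_2\ell_n\ge1$.*

*Proof.* In the time variable $\int(\Lambda+\varepsilon)\,dt$, the marginal solves a heat equation with bounded drift:
$$\partial_tr=\operatorname{div}P(\nabla r-rB),\qquad B=\frac{m-y+\Lambda\nabla\log\nu}{\Lambda+\varepsilon}. \tag{3.2}$$
We use two standard consequences of the Harnack inequality and Gaussian bounds for such equations [15], with the boundary treated by reflection.

- On $\Omega$, a nonnegative solution of mass one lies between $C^{-1}$ and $C$ after time $1/2$.
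- On $\Omega$, or on an interval of length at most $\operatorname{diam}\Omega$, initial upper and lower bounds persist up to a fixed factor.

Each full stage lasts at least one unit of time. Hence $C^{-1}\le r\le C$ for all $t\ge1/2$.

Let $h=r/\nu$ and $Q=\int(h-1)^2\nu\ge\mathrm{KL}(r\,|\,\nu)$. In the original time variable, testing the marginal equation with $h-1$ gives
$$\dot Q\le-\Lambda\int|P\nabla h|^2\nu+C/\Lambda .$$
In a full stage, the Poincaré inequality and $\dot\Lambda Q\le C$ yield
$$\frac d{dt}(\Lambda^2Q)\le\Lambda\,(C-\kappa\Lambda^2Q).$$
Integration over $[1/2,1]$ bounds $\Lambda^2Q$ at time one. Each later full stage contracts this quantity by a fixed factor, up to an additive constant. In a line stage, the $\nu$-average of $h$ on each chord is conserved. The Poincaré inequality on chords then shows that $\Lambda^2Q$ increases by at most $C$. Thus $\Lambda^2Q$ stays bounded.

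Finally, (3.1) with $\zeta=1$ and $\psi(f)=f^p$, $p\ge2$, gives
$$\frac d{dt}\int rf^p\le-\kappa\varepsilon\int|P\nabla f^{p/2}|^2+\frac{Cp^2}{\varepsilon}\int f^p. \tag{3.3}$$
In a full stage, rescale space and time by $\varepsilon$. This removes $\varepsilon$ from (3.3), and the Nash inequality holds uniformly on $\Omega/\varepsilon$. Nash–Moser iteration [16] bounds the supremum after unit rescaled time by a constant times the rescaled $L^1$ norm. Since $\int fr\,dy=1$, we get $f(t_n)\le C\varepsilon^{-d}$.

On a chord of length $l$, rescale space by $\sigma=\min(l,\varepsilon)$ and time by $\sigma^2/\varepsilon$. The same iteration, with conservation of $\int fr$, gives
$$\sup f(t)\le C(l/\sigma)\sup f(t_n)\le C\varepsilon^{-d-1}. \qquad\square$$

**Lemma 3.2 (Existence).** *Solutions of the dynamics in Section 2.3 exist.*

*Proof.* Work on $\Omega$ or on one chord. Let $\Pi$ be the projection onto a centered ball containing $\operatorname{supp}\mu$. Prescribe a field $m$ with values in that ball and a nondecreasing Lipschitz function $\Lambda$. The linear equation (3.2) has a unique solution $r$, bounded above and below, with flux $J\in L^2$ locally in time. For each $x$, solve
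$$\partial_t(fr)+\operatorname{div}\big(fJ+rP[f(x-m)-\varepsilon\nabla f]\big)=0.$$
For smooth data, linear parabolic theory applies. Estimate (3.3) gives uniform $L^\infty\cap L^2_tH^1_y$ bounds, so approximation yields a nonnegative solution in general. It is unique in this class by (3.1) with $\psi(f)=f^2$.

Consider the map
$$(m,\Lambda)\longmapsto\Big(\Pi\int xf\,d\mu,\ \Lambda(0)+\beta\int_0^t\mathrm{KL}(r\,|\,\nu)\Big),$$
keeping the second component constant in a line stage. The bounds on $r$ give a fixed Lipschitz constant for that component. By Aubin–Lions compactness and linear uniqueness, the map is compact and continuous in $L^2_{\rm loc}\times C_{\rm loc}$. The Schauder–Tychonoff theorem gives a fixed point.

At the fixed point, $\bar f=\int f\,d\mu$ satisfies $|\int xf\,d\mu-\bar fm|\le C|\bar f-1|$. The $L^2$ estimate for $\bar f-1$ therefore gives $\bar f=1$. The projection is then inactive, and we have a solution. The relation between data and solutions is Borel, so the Jankov–von Neumann theorem [17] supplies measurable selections over chords and stages. $\square$

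Set
$$D_P=\iint|P(x-\nabla u(y))|^2d\rho,\qquad D=D_I,\qquad \mathcal A(\rho)=\iint|x-\nabla u^*(y)|^2d\rho,$$
and define the Lyapunov function
$$\mathcal G=E(\rho,\Lambda)-c^*+C_1/\Lambda .$$

**Lemma 3.3 (Energy decay).** *If $C_1$ is chosen large enough, then for $t\ge1$,*
$$0\le\mathcal G\le C,\qquad \dot{\mathcal G}\le-\tfrac12D_P+C\varepsilon. \tag{3.4}$$
*Under Assumption 2, any gluing $\pi(dx,dy,d\tilde y)$ of $\rho$ and $\rho^*$ along $x$ satisfies*
$$\mathscr W(\rho,\rho^*)^2+\mathcal A(\rho)\le C\int|y-\tilde y|^2d\pi\le C\mathcal G. \tag{3.5}$$

*Proof.* The chain rule gives
$$\dot E=-D_P+\varepsilon\int\operatorname{div}(Prm)-\varepsilon\int\nabla r\cdot P\nabla u+\dot\Lambda\,\mathrm{KL}(r\,|\,\nu).$$
In a line stage, we compute on each chord and integrate the resulting inequality over chords. The first integral is a bounded boundary term. For the second, use
$$\nabla r/r=\nabla\log\nu+(\nabla u-y)/\Lambda, \tag{3.6}$$
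which gives $-\int\nabla r\cdot P\nabla u\le C(1+\sqrt{D_P})$. By Lemma 3.1, the derivative of $C_1/\Lambda$ absorbs the last term. This proves the differential inequality, and the same lemma gives $\mathcal G\le C$.

Let $\varphi=\frac12|y|^2-u^*$. Since $x=\nabla u^*(\tilde y)$ holds $\pi$-almost everywhere,
$$\mathcal G=\int\big[u^*(y)-u^*(\tilde y)-\nabla u^*(\tilde y)\cdot(y-\tilde y)\big]d\pi+\int\varphi\,(r-\nu)+\Lambda\,\mathrm{KL}(r\,|\,\nu)+\frac{C_1}\Lambda .$$
The first term is nonnegative by convexity. The remaining terms have nonnegative sum for large $C_1$, by Pinsker's inequality. Under Assumption 2, the first integrand is at least $\frac\alpha2|y-\tilde y|^2$, and $|x-\nabla u^*(y)|\le|y-\tilde y|/\alpha$. This proves (3.5). $\square$

### 3.2 Crossings Control the Optimality Gap

Small dissipation says that a coupling lies near the graph of a gradient. To measure failure of monotonicity, define
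$$\mathcal I^\theta_\delta(\rho)=\int\!\!\int_0^\infty\!\!\iint\big((x-x')\cdot\theta-\delta\sigma\big)_+\,(fr)(x,y)\,(fr)(x',y+\sigma\theta)\,d\mu(x)\,d\mu(x')\,d\sigma\,dy .$$
This counts pairs on a line whose labels are in the wrong order by a margin. Put $\mathcal I_\delta=\int_{S^{d-1}}\mathcal I^\theta_\delta\,d\theta$. In polar coordinates,
$$\mathcal I_\delta(\rho)=\iint|y'-y|^{1-d}\Big((x-x')\cdot\frac{y'-y}{|y'-y|}-\delta|y'-y|\Big)_+d\rho(x,y)\,d\rho(x',y'). \tag{3.7}$$

**Proposition 3.4 (Optimality criterion).** *Suppose $C^{-1}\le r\le C$ and $u\in H^1(\Omega)$.*

*(a) Let $\tilde\rho$ have first marginal $\mu$ and a second marginal with bounded density on $\Omega$. For all $\delta,\lambda\in(0,1]$,*
$$E(\rho,\Lambda)-E(\tilde\rho,\Lambda)\le C\delta+C_{\tilde\rho}\,\lambda(1+\sqrt D)+C\lambda^{-d}\big(\sqrt D+\mathcal I_\delta\big).$$

*(b) Under Assumption 2, there is a fixed $\delta>0$ such that*
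$$\mathcal G\le C\big(D+\mathcal I_\delta+1/\Lambda\big).$$

*Proof.* We first recall a potential estimate. If $y\in\Omega$, $B\subset B_R(y)\cap\Omega$ is a ball, and $G\ge0$, polar coordinates give
$$\frac1{|B|}\int_B\int_0^1G\big(y+\sigma(w-y)\big)\,|w-y|\,d\sigma\,dw\le\frac{CR^d}{|B|}\int_{B_R(y)\cap\Omega}\frac{G(y')}{|y'-y|^{d-1}}\,dy'. \tag{3.8}$$
Summing over dyadic annuli bounds the last integral by $CR\,\mathsf MG(y)$.

Let $\pi(dx,dy,d\tilde y)$ glue $\rho$ and $\tilde\rho$ along $x$, and write $\xi=\tilde y-y$. Convexity of KL gives
$$E(\rho,\Lambda)-E(\tilde\rho,\Lambda)\le\int\big[u(y)+x\cdot\xi-u(\tilde y)\big]\,d\pi. \tag{3.9}$$
Fix a ball $B_0\subset\Omega$. For $\xi\ne0$, let
$$B=\tilde y+\frac{\lambda|\xi|}{\operatorname{diam}\Omega}(B_0-\tilde y).$$
This ball lies in $\Omega\cap B_{\lambda|\xi|}(\tilde y)$ and has radius at least $\kappa\lambda|\xi|$. The integrand in (3.9) equals $H_1+H_2$, where $H_1$ and $H_2$ are the averages over $w\in B$ of
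$$u(y)+x\cdot(w-y)-u(w)\qquad\text{and}\qquad u(w)-u(\tilde y)-x\cdot(w-\tilde y).$$

To estimate $H_1$, integrate along the segment from $y$ to $w$. At a point $y'$ of this segment, with $\theta=(y'-y)/|y'-y|$,
$$(x-\nabla u(y'))\cdot\theta\le\delta|y'-y|+|m-\nabla u|(y')+\int\big((x-x')\cdot\theta-\delta|y'-y|\big)_+f(x',y')\,d\mu(x').$$
Integrate the first term directly, and apply (3.8) with $R=2|\xi|$ to the other two. Jensen's inequality gives $\|m-\nabla u\|_2^2\le CD$. Writing $\|\xi\|$ for the $L^2(\pi)$ norm, the maximal inequality and (3.7) yield
$$\int H_1\,d\pi\le2\delta\|\xi\|^2+C\lambda^{-d}\big(\|\xi\|\sqrt D+\mathcal I_\delta\big). \tag{3.10}$$

For $H_2$, apply (3.8) at $\tilde y$ with $R=\lambda|\xi|$. This gives
$$|H_2|\le C\lambda|\xi|\,\big(1+\mathsf M|\nabla u|(\tilde y)\big).$$
Since $\|\nabla u\|_2\le C(1+\sqrt D)$, part (a) follows.

For (b), take $\tilde\rho=\rho^*$. Now $x=\nabla u^*(\tilde y)$ and $\nabla u^*$ is Lipschitz, so the last estimate improves to
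$$|H_2|\le C\lambda|\xi|\,\big(|\xi|+\mathsf M|\nabla u-\nabla u^*|(\tilde y)\big).$$
We have $\|\nabla u-\nabla u^*\|_2^2\le C(D+\mathcal A)$. Combining this with (3.5), (3.9) and (3.10) gives
$$\mathcal G\le C(\delta+\lambda)\mathcal G+C\lambda^{-d}\big(\sqrt{\mathcal GD}+D+\mathcal I_\delta\big)+C_1/\Lambda .$$
Choose $\delta$ and $\lambda$ small and apply Young's inequality. $\square$

### 3.3 Crossings Force Dissipation

Where labels are in the wrong order, their conditional distribution spreads out and its relative entropy falls. By Lemma 3.1, that entropy lies between $0$ and $C\log(1/\varepsilon)$, so it cannot fall for long. We localize this observation using the distance to a convex envelope. The resulting functional plays the role of a Chetaev instability function.

**Proposition 3.5 (Line estimate).** *Consider a line stage with direction $\theta$, noise $\varepsilon$ and duration $T$, shifted to the time interval $[0,T]$. Let $K=C_2\log(1/\varepsilon)$, and suppose $K\le T\le1/\varepsilon$. For every $\delta\in(0,1]$,*
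$$\mathcal I_\delta^\theta(\rho(0))^2\le C_\delta\,\mathcal A(\rho(0))\Big[K\int_0^TD_P\,dt+K\sqrt{\varepsilon T}+e^{-\kappa\delta T/K}\mathcal A(\rho(T))\Big].$$

*Proof.* We prove the estimate on one chord. Integration over chords and the Cauchy–Schwarz inequality then give the statement.

Let $y$ denote the coordinate along the chord, put $a=x\cdot\theta$, and replace $m,j,J,k$ by their $\theta$-components. Define
$$v^2=\int(a-u_y)^2f\,d\mu,\qquad F=\int\frac{f_y^2}{f}\,d\mu,\qquad g^2=v^2+\varepsilon^2F,$$
$$\mathcal D=\int_0^T\!\!\int rv^2\,dy\,dt,\qquad \mathcal N=\varepsilon^2\int_0^T\!\!\int rF\,dy\,dt,\qquad A(t)=\iint(a-u^*_y)^2fr\,d\mu\,dy .$$
We must bound the crossing integral on the chord by $C_\delta\sqrt{A(0)\mathcal R}$, where
$$\mathcal R=K\mathcal D+K\sqrt{\varepsilon T}+e^{-\kappa\delta T/K}A(T).$$

*Step 1: Entropy balance.* Use the mass coordinate $z=\int^yr\in[0,Z]$. The total mass $Z\le C$ is constant, $z$ is bi-Lipschitz in $y$, and $\partial_tz=-J$. In this coordinate the equation is $f_t+k_z=0$, with zero boundary flux. By (3.6),
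$$|r_z|\le C(1+v).$$
Put $s=\int f\log f\,d\mu$ and $q=\int k\log f\,d\mu$. Since $f\le e^K$, we have $\int f\log^2f\,d\mu\le K^2+1$. Jensen's inequality and Cauchy–Schwarz give
$$0\le s\le K,\qquad |q|\le CKg.$$

Apply (3.1) to $(f+\sigma)\log(f+\sigma)$, integrate in $\mu$, and let $\sigma\downarrow0$. The case $\zeta=1$ shows that $F$ is integrable, which justifies the limit for general $\zeta$. For $\zeta$ Lipschitz in $z$ with $\zeta_t\in L^2$, we obtain
$$\frac d{dt}\int s\zeta\,dz=\int\big[s\zeta_t+q\zeta_z+\zeta\,(rm_z-\varepsilon F)\big]\,dz. \tag{3.11}$$
Take $\zeta=1$. Integration by parts bounds $\int rm_z\,dz$ by $C+C\int v\,dz$. Since $K\le T$, it follows that $\mathcal N\le C\varepsilon(T+\mathcal D)$. Hence
$$\mathcal N+\sqrt{\mathcal N}\le C\big(\mathcal D+\sqrt{\varepsilon T}\big). \tag{3.12}$$

*Step 2: A decreasing convex envelope.* Let
$$U(t,z)=\int_0^zm(t,z')\,dz'+\tfrac\delta2z^2 .$$
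This function is uniformly Lipschitz in $z$, and its endpoint values do not depend on time. Write $V=\int(a-m)^2f\,d\mu\le v^2$. Then $U_t=-rV+\varepsilon rm_y$ and $|m_y|\le\sqrt{VF}$. Therefore
$$-Cg^2\le U_t\le C\varepsilon^2F. \tag{3.13}$$
For $t'<t$, the function $(U(t)-U(t'))_+$ is uniformly Lipschitz, vanishes at zero, and has integral at most $C\mathcal N$. Its maximum is thus at most $C\sqrt{\mathcal N}$.

Let $W(t,\cdot)$ be the convex envelope of $\min_{t'\le t}U(t',\cdot)$, and put $\chi=U-W$. The function $W$ is nonincreasing in time and uniformly Lipschitz in $z$. Also $0\le\chi\le C$, and $\chi$ vanishes at both endpoints. The measure $W_{zz}$ has bounded mass and is supported where $W$ touches the running minimum. Consequently,
$$\int\chi\,W_{zz}\le C\sqrt{\mathcal N},\qquad m=\chi_z+W_z-\delta z. \tag{3.14}$$

*Step 3: The instability function.* For a constant $\gamma$ to be chosen, set
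$$\Theta=\frac{e^{\gamma\chi}-1}{\gamma},\qquad \Theta'=e^{\gamma\chi},\qquad \Phi(t)=\int(K-s)\,\Theta\,dz .$$
Then $0\le\Phi\le K\int\Theta$. Because $W$ is nonincreasing, (3.13) gives $\chi_t\ge-Cg^2$. Using (3.11) and dropping the nonnegative term containing $F$, we get
$$\dot\Phi\ge-C_\gamma K\int\big(g^2+g|\chi_z|\big)-\int r\Theta\,m_z \tag{3.15}$$
in the sense of distributions. To justify this test, extend $W$ constantly beyond $T$ and replace it by its average over $[t,t+\sigma]$. This average lies below $U$ and is nonincreasing and Lipschitz in time. As $\sigma\downarrow0$, it converges uniformly and its $z$-derivative converges boundedly almost everywhere. Thus (3.15) passes to the limit.

By (3.14) and integration by parts,
$$-\int r\Theta\,m_z\ge\int r\Theta'\chi_z^2+\delta\int r\Theta-C\int(1+g)\,\Theta|\chi_z|-C_\gamma\sqrt{\mathcal N}.$$
Since $\Theta\le\Theta'/\gamma$, Young's inequality gives
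$$C\Theta|\chi_z|\le\tfrac14r\Theta'\chi_z^2+C\Theta/\gamma .$$
Choose $\gamma$ to be a large multiple of $1/\delta$. The last term is then absorbed by half of $\delta r\Theta$. Applying Young's inequality also to the terms containing $g$, we arrive at
$$\dot\Phi\ge\frac{\kappa\delta}K\Phi+\kappa\int\chi_z^2-C_\delta K^2\int g^2-C_\delta\sqrt{\mathcal N}. \tag{3.16}$$

Next we bound $\Phi(T)$. The function $u^*_y$ is nondecreasing in $z$, so $-\int\chi_zu_y^*\,dz\ge0$. Together with (3.14), this gives
$$\int\chi_z(m-u^*_y)\ge\int\chi_z^2+\delta\int\chi-C\sqrt{\mathcal N}.$$
Young's and Jensen's inequalities now give $\delta\int\chi\le A(t)+C\sqrt{\mathcal N}$. Hence $\Phi(T)\le C_\delta K\big(A(T)+\sqrt{\mathcal N}\big)$.

Multiply (3.16) by $e^{-\kappa\delta t/K}$ and integrate over $[0,T]$. The weight is bounded below on $[0,K]$, and $\Phi(0)\ge0$. Using (3.12), we obtain
$$\frac1K\int_0^K\!\!\int(\chi_z^2+g^2)\,dz\,dt\le C_\delta\mathcal R .$$
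Choose $t_*\in(0,K)$ at which the inner integral is at most $C_\delta\mathcal R$.

*Step 4: Return to the initial time.* Let $\phi(y)=W_z(t_*,z)-\delta z$, evaluated at $z=z(t_*,y)$. Then $m(t_*)-\phi=\chi_z(t_*)$, and
$$\phi(y)-\phi(y')\le C\delta(y'-y)\qquad\text{for }y\le y'.$$
For each label $x$, couple its positions $y$ at time zero and $y_*$ at time $t_*$ monotonically. Call the resulting measure $\pi$. The Benamou–Brenier bound gives
$$\int|y-y_*|^2d\pi\le K\int_0^K\!\!\iint\frac{j^2}{fr}\,d\mu\,dy\,dt\le CK\big(\mathcal D+\mathcal N+\varepsilon^2K\big)\le C\mathcal R .$$
Thus the error $\omega=|a-\phi(y_*)|+|y-y_*|$ satisfies $\int\omega^2d\pi\le C_\delta\mathcal R$.

Consider two particles with initial separation $\sigma=y'-y>0$. If $\omega+\omega'\le\delta\sigma$, then $0\le y'_*-y_*\le2\sigma$. It follows that $a-a'\le C_3\delta\sigma$ for a fixed $C_3\ge1$. Such pairs do not contribute to the crossing integral with margin $C_3\delta$.

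Every other pair has $\sigma\le2\max(\omega,\omega')/\delta$. Put $p=|a-u^*_y(y)|$. Monotonicity of $u_y^*$ gives $(a-a')_+\le p+p'$. Let $\bar p$ be the density of the $y$-marginal of $p\pi$, so that $\|\bar p\|_2^2\le CA(0)$. By symmetry, the crossing integral is at most
$$2\iint\mathbf 1_{\{|y-y'|\le2\omega/\delta\}}(p+p')\,d\pi\,d\pi'\le\frac C\delta\int\omega\,\big(p+\mathsf M\bar p(y)\big)\,d\pi\le C_\delta\sqrt{A(0)\mathcal R}.$$
Replacing $\delta$ by $\delta/C_3$ completes the proof. $\square$

### 3.4 Long-Time Behavior

Write $G_n=\mathbb E\,\mathcal G(S_n)$ and $\mathcal D_n=\int_{S_{n-1}}^{S_n}D_P\,dt$. For $n\ge2$,
$$\mathbb E\,D(t_n)\le\mathbb E\,\mathcal D_n\le2(G_{n-1}-G_n)+C\varepsilon_nT_n. \tag{3.17}$$
The second inequality is (3.4). The first uses the identity $\mathbb E\,h(\tau_n)=\mathbb E\int_0^{\tau_n}h$, valid for any nonnegative function $h$ independent of $\tau_n$.

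The direction $\theta_n$ is independent of the past at time $t_n$. Hence $\mathcal I_\delta(\rho(t_n))$ is a fixed multiple of the conditional expectation of $\mathcal I_\delta^{\theta_n}(\rho(t_n))$.

**Theorem 3.6 (Global convergence).** *Let Assumption 1 hold, and suppose*
$$\frac{T_n}{\ell_n}\to\infty,\qquad\sum_n\frac1{\ell_n}=\infty,\qquad\sum_n\ell_n^2\varepsilon_nT_n<\infty .$$
*If $\beta>0$, then $\mathscr W(\rho(t),\rho^*)\to0$ almost surely. If $\beta=0$, then $\mathscr W(\rho(t),b[\Lambda(0)])\to0$ almost surely.*

The choice $\varepsilon_n=3^{-n}$, $T_n=n\log(n+2)$ satisfies these conditions. The noise at time $t$ is then $\exp(-t^{1/2-o(1)})$.

*Proof.* Almost surely, $\int_0^\infty\varepsilon\,dt<\infty$. By (3.4), $\mathcal G(t)$ converges. Since $\Lambda$ increases to some $\Lambda_\infty\in[1,\infty]$, the energy also has a limit $E_\infty$.

By (3.17), $\sum_{n\ge2}\mathbb E\mathcal D_n<\infty$. Because $\sum1/\ell_n=\infty$, there is a subsequence along which $\ell_n\mathbb E\mathcal D_n\to0$. The functional $\mathcal A$ is bounded, so for large $n$ Proposition 3.5 gives
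$$\mathbb E\,\mathcal I_\delta(\rho(t_n))\le C_\delta\Big(\ell_n\mathbb E\mathcal D_n+\ell_n\sqrt{\varepsilon_nT_n}+e^{-\kappa\delta T_n/\ell_n}\Big)^{1/2}.$$
Along a further subsequence, almost surely, $D(t_n)\to0$ and $\mathcal I_{1/i}(\rho(t_n))\to0$ for every integer $i\ge1$. Apply Proposition 3.4(a), and then let $\delta,\lambda\downarrow0$. We obtain
$$E_\infty\le\lim_{t\to\infty}E(\tilde\rho,\Lambda(t)) \tag{3.18}$$
for every competitor $\tilde\rho$ allowed there.

Suppose $\Lambda_\infty=\infty$. Lemma 3.1 gives $r\to\nu$, and (3.18) with $\tilde\rho=\rho^*$ gives $E_\infty\le c^*$. Every limit point of $\rho(t)$ is therefore an optimal coupling, and so equals $\rho^*$.

Suppose $\Lambda_\infty<\infty$. Let $(X,Y)\sim b[\Lambda_\infty]$, and let $Z$ be independent and uniform on $\Omega$. The law of $(X,(1-\sigma)Y+\sigma Z)$ is an allowed competitor. Its energy exceeds the minimum by at most $O(\sigma)$, because convolution does not increase $\int r\log r$ and $\log\nu$ is Lipschitz. By (3.18) and lower semicontinuity, $\rho(t)\to b[\Lambda_\infty]$. This proves the claim for $\beta=0$.

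If $\beta>0$ and $\Lambda_\infty<\infty$, then $\mathrm{KL}(r\,|\,\nu)$ is integrable over the full stages. It tends to zero along a sequence of times, so $b[\Lambda_\infty]$ has second marginal $\nu$ and equals $\rho^*$. All measures are supported in one compact set, so narrow convergence is convergence in $\mathscr W$. $\square$

**Theorem 3.7 (Polylogarithmic convergence time).** *Let Assumptions 1 and 2 hold. There is a constant $C_0$ with the following property. If $\varepsilon_n=\varepsilon$, $\ell=\log(1/\varepsilon)$ and $T_n=T\in[C_0\ell,1/\varepsilon]$, then for all $n\ge1$,*
$$\mathbb E\,\mathscr W(\rho(S_n),\rho^*)^2\le C\Big(e^{-\kappa n/\ell}+\ell\sqrt{\varepsilon T}+\frac1{\Lambda(0)}\Big).$$
*In particular, for small $\eta$, take $\varepsilon=\eta^5$, $T=C_0\ell$ and $\Lambda(0)=\eta^{-2}$. After $n=O(\log^2(1/\eta))$ rounds,*
$$\mathbb E\,\mathscr W(\rho(S_n),\rho^*)^2\le C\eta^2,\qquad \mathbb E\,S_n=O\big(\log^3(1/\eta)\big).$$

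*Proof.* Fix $\delta$ as in Proposition 3.4(b), and let $n\ge2$. By (3.4) and (3.5),
$$\mathcal A(\rho(t_n))\le C\mathcal G(t_n),\qquad \mathcal A(\rho(S_n))\le C\big(\mathcal G(t_n)+\varepsilon T\big).$$
Insert Proposition 3.5 into Proposition 3.4(b), use Young's inequality, and take expectations. With the first inequality in (3.17), this gives
$$\mathbb E\,\mathcal G(t_n)\le C\ell\big(\mathbb E\mathcal D_n+\sqrt{\varepsilon T}\big)+\frac C{\Lambda(0)}+Ce^{-\kappa T/\ell}\,\mathbb E\,\mathcal G(t_n).$$
For large $C_0$, the last term is absorbed. We also have $G_n\le\mathbb E\,\mathcal G(t_n)+C\varepsilon T$. The second inequality in (3.17) now yields
$$(1+C_4\ell)\,G_n\le C_4\ell\,G_{n-1}+C\Big(\ell\sqrt{\varepsilon T}+\frac1{\Lambda(0)}\Big).$$
Iterate from $G_1\le C$ and apply (3.5). The final assertion follows from $\mathbb ES_n=n(T+2)$. $\square$

## 4 Particle Implementation

The particle form of (2.2) keeps $X\sim\mu$ fixed and evolves
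$$dY=-P\Big(Y-X+\Lambda\nabla\log\frac{r}{\nu}(Y)\Big)dt+\sqrt{2\varepsilon}\,P\,dB,$$
with reflection at $\partial\Omega$, taken along the chord during a line stage. Compared with the update of the particles with frozen source coordinate in [2], a line stage needs only one projection.

Our theorems concern the mean-field equation in continuous time. They do not bound the errors from finitely many particles, density estimation or time stepping, and their constants may depend on the dimension. We also do not treat the flow in which both coordinates move. Whether the polylogarithmic bound holds without line stages when $d\ge2$ remains open here. With $P=I$, the entropy balance detects only the trace of $\nabla m$, whereas Proposition 3.4 needs information in every direction.
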